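# Worst-case strength of cut-type projection inequalities for hub location problems with single assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch and cut algorithm of Labbé, Yaman and Gourdin replaces the four-index variables of the hub location problem by projection inequalities defined on two disjoint node sets. We determine the worst-case ratio between the four-index linear programming bound and the bound given by all these inequalities. For $n$ nodes, nonnegative costs and routing costs that satisfy the triangle inequality, the ratio is $\Theta(n^2)$. It is $\Theta(\log n)$ if the routing costs are symmetric. Our main result concerns the usual case where backbone routing costs at most $\alpha$ times as much as access routing, in both directions. For $1/\log_2 n\le\alpha\le1$, the ratio is then $1+\Theta(\alpha\log n/\log\log n)$. The lower bound holds on uncapacitated metric instances that are solved by one additional inequality. On these instances, branching on the assignments with all the cuts of the algorithm needs $\exp(\Omega(n/\log^8 n))$ nodes.

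**Key words.** Hub location – Projection inequalities – Worst-case analysis – Branch and cut

## 1. Introduction

In a hub network with single assignment, every node sends and receives its traffic through one hub, and the hubs exchange traffic on a complete backbone network. The hub location problem asks for the hubs and the assignment of least total cost. The four-index formulation of Skorin-Kapov et al. [17] gives strong bounds for this problem, but it has $O(n^4)$ variables.

Labbé, Yaman and Gourdin [13] keep only the assignment variables and one traffic variable per backbone arc. Among the inequalities that describe the projection of the four-index formulation, they separate those that bound the traffic from a node set $S$ to a disjoint node set $T$. We call these *cut inequalities*. Their experiments show that cut inequalities recover much of the four-index bound. Since the separation is heuristic, the experiments do not tell how much of the remaining difference is due to the family itself.

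We ask how much can be lost when all cut inequalities are imposed. It is remarked in [13] that backbone routing is usually cheaper than access routing, although no result there needs this property. We show that such a discount governs the answer. Without it, the loss can be of the order of the number of commodities. With a fixed discount factor that applies in both directions, the worst-case loss is of order $\log n/\log\log n$.

Labbé and Yaman [12] study which projection inequalities define facets. Other formulations with few variables are developed and compared experimentally by Espejo et al. [5] and by Fernández and Zerega [7]. We know of no earlier worst-case analysis of the cut inequalities.

The closest general result is the $\Theta(\log n)$ gap between multicommodity flows and cuts in undirected networks (Leighton and Rao [14], Linial et al. [15]). It concerns complementary sets $S$ and $T$. Here the two sets need not cover the nodes, and this makes the inequalities exact at every integer assignment. In the discounted case, our upper bound uses such pairs to go below $\log n$, and our lower bound has to satisfy all of them.

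Section 2 defines the relaxations. Section 3 presents three cost structures and summarizes the results. Section 4 treats discounted costs and the size of branch and cut trees. Section 5 deals with arbitrary assignment costs.

## 2. Problem definition and relaxations

Let $I$ be a set of $n\ge2$ nodes. An arc is an ordered pair of distinct nodes. The traffic of commodity $(i,m)$ is $t_{im}\ge0$, with $t_{ii}=0$, and $a_i=\sum_m(t_{im}+t_{mi})$. Assigning $i$ to $j\ne i$ costs $C_{ij}\ge0$, and installing a hub at $j$ costs $C_{jj}\ge0$. A unit of traffic on backbone arc $(j,l)$ costs $R_{jl}\ge0$. We set $R_{jj}=0$ and assume throughout that $R$ satisfies the triangle inequality.

Let $x_{ij}$ be the assignment variables and $z_{jl}\ge0$ the traffic on arc $(j,l)$. Both relaxations minimize $Cx+Rz$ subject to

$$\sum_{j}x_{ij}=1\quad\forall i\in I,\qquad 0\le x_{ij}\le x_{jj}\quad\forall i,j\in I,\tag{1}$$

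$$\sum_i a_ix_{ij}+\sum_{l\ne j}(z_{jl}+z_{lj})\le Mx_{jj}\quad\forall j\in I.\tag{2}$$

Constraints (2) are those of the problem QHL of [13], with hub capacity $M$. Deleting their $z$ terms gives the linear capacitated problem LHL. Deleting them altogether gives the uncapacitated problem UHL.

We regard each row $x_i$ as a probability distribution on $I$. We write $x_i(S)=\sum_{j\in S}x_{ij}$, $z(S,T)=\sum_{j\in S,\,l\in T}z_{jl}$ and $y^+=\max\{y,0\}$. A *coupling* of distributions $\mu$ and $\nu$ is a nonnegative matrix $X$ with row sums $\mu$ and column sums $\nu$. Let $W(\mu,\nu)$ be the minimum of $\sum_{j,l}R_{jl}X_{jl}$ over all couplings.

The *four-index relaxation* requires, for every commodity, a coupling $X^{im}$ of $x_i$ and $x_m$, with $z_{jl}\ge\sum_{i,m}t_{im}X^{im}_{jl}$ on every arc. This is the relaxation of *QHL2* in [13]. We denote its value by $v_{hub}$.

The *cut relaxation*, with value $v_{cut}$, requires instead

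$$z(S,T)\ge\sum_{i,m}t_{im}\bigl(x_i(S)+x_m(T)-1\bigr)^+\qquad\forall S,T\subseteq I,\ S\cap T=\emptyset.\tag{3}$$

These are the inequalities (23) of [13], taken over all subsets of commodities. A coupling of $x_i$ and $x_m$ puts mass at least $x_i(S)+x_m(T)-1$ on $S\times T$. Hence $v_{cut}\le v_{hub}$.

**Proposition 1.** *For each of UHL, LHL and QHL, if $(x,z)$ is feasible for the cut relaxation, then $v_{hub}\le Cx+\sum_{i,m}t_{im}W(x_i,x_m)$.*

*Proof.* For each commodity, choose an optimal coupling $X$ of largest trace. Suppose that $X_{jl}>0$ and $X_{lq}>0$ with $j\ne l$ and $q\ne l$. Moving a small amount from these entries to $X_{jq}$ and $X_{ll}$ increases the trace and does not increase the cost, a contradiction.

So the off-diagonal entries of row $j$ sum to $(x_{ij}-x_{mj})^+$, and those of column $j$ sum to $(x_{mj}-x_{ij})^+$. Apply (3) to $(\{j\},I\setminus\{j\})$ and to the reverse pair. It follows that the traffic defined by these couplings loads no hub more than $z$ does. Thus the capacity constraints remain satisfied. □

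We call *rectangular* any inequality

$$\beta\,z(S,T)\ge\pi x+\pi_0\qquad\text{with }\beta\ge0\text{ and }S\cap T=\emptyset .$$

Every cut used in the algorithm of [13] is rectangular. This includes the traffic bound, lifted strengthened projection and step inequalities, and all inequalities in $x$ alone.

**Proposition 2.** *Let $(x,z)$ be feasible for the cut relaxation of UHL, with $x_{jj}\in\{0,1\}$ for all $j$. Then $(x,z)$ satisfies every rectangular inequality that is valid for the integer solutions whose assignments lie in the support of $x$.*

*Proof.* Order the nodes so that $S$ comes first and $T$ comes last. Draw one uniform $\omega\in(0,1)$, and assign each $i$ to the first node at which the cumulative distribution of $x_i$ reaches $\omega$. This assignment lies in the support of $x$ and has expectation $x$. It is feasible, since $x_{ij}>0$ implies $x_{jj}=1$.

Commodity $(i,m)$ travels from $S$ to $T$ exactly when $1-x_m(T)<\omega\le x_i(S)$. So the expected traffic from $S$ to $T$ is the right-hand side of (3), which is at most $z(S,T)$. It remains to take expectations in the valid inequality. □

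## 3. Variants of the cost structure

Define the pseudometric $d_{jl}=\max\{R_{jl},R_{lj}\}$. The triangle inequality gives

$$|R_{jl}-R_{im}|\le d_{ij}+d_{ml}\qquad\forall i,j,l,m\in I.\tag{4}$$

For $0<\alpha\le1$, an instance is *$\alpha$-discounted* if $a_id_{ij}\le\alpha C_{ij}$ for all $i\ne j$. The main examples are the *standard* instances, where $R_{jl}=\alpha\delta_{jl}$ and $C_{ij}=a_i\delta_{ij}$ for a metric $\delta$ and $i\neq j$. For a given $x$, put $c_i=\sum_jd_{ij}x_{ij}$. In an $\alpha$-discounted instance,

$$\sum_{i,m}t_{im}(c_i+c_m)=\sum_ia_ic_i\le\alpha\,Cx.\tag{5}$$

The *worst-case ratio* of a class is the smallest factor by which $v_{cut}$ must be multiplied to be at least $v_{hub}$ on all its feasible instances with $n$ nodes. Table 1 lists our results.

**Table 1.** Worst-case ratios for UHL, LHL and QHL

| cost structure | ratio | proved in |
|---|---|---|
| $\alpha$-discounted, $1/\log_2n\le\alpha\le1$ | $1+\Theta(\alpha\log n/\log\log n)$ | Theorems 1 and 2 |
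| symmetric $R$, arbitrary $C\ge 0$ | $\Theta(\log n)$ | Theorem 4 |
| possibly asymmetric $R$, arbitrary $C\ge 0$ | $\Theta(n^2)$ | Theorem 5 |

The upper bounds rely on Proposition 1, so they hold for all three problems. We prove the lower bounds for UHL. They extend to LHL and QHL by taking $M$ large.

## 4. Discounted backbone costs

### 4.1. An Upper Bound

Let $\gamma>1$ be defined by $\gamma\ln\gamma=\ln n$, so that $\gamma\sim\ln n/\ln\ln n$.

We use the random partitions of Calinescu et al. [3] at all scales, as in Fakcharoenphol et al. [6]. Partitions in which small balls meet few cells are studied by Jia et al. [9] and by Filtser [8], where the order $\log n/\log\log n$ appears for a single scale. We need estimates that are summable over all scales.

Draw $\theta$ uniformly from $[0,1)$ and put $\rho_h=2^{h+\theta}$ for $h\in\mathbb Z$. For each $h$, independently, draw a uniformly random order of $I$. Let $u_h(j)$ be the first node in this order whose $d$-distance from $j$ is at most $\rho_h$. Let $\mathcal P_h$ be the partition of $I$ into *cells* according to the pair $(u_h(j),u_{h+1}(j))$.

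**Proposition 3.** *For every $i\in I$ there are sets $Y_h\ni i$, depending only on $\theta$, with the following property. If $N_h$ is the number of cells of $\mathcal P_h$ that meet $Y_h$, then*

$$\mathbb E\sum_h(N_h-1)\le5\gamma\qquad\text{and}\qquad\mathbb E\sum_{h:\,j\notin Y_h}\rho_h\le6\gamma d_{ij}\quad\forall j\in I.$$

*Proof.* Let $b(s)=|\{j:d_{ij}\le s\}|$. For $0\le\tau\le\rho$, define

$$G(\rho,\tau)=\ln\frac{b(\rho+\tau)}{b(\rho-\tau)}+\ln\frac{b(2\rho+\tau)}{b(2\rho-\tau)}.$$

This function is nondecreasing in $\tau$ and vanishes at $\tau=0$. The jumps of $\ln b$ have total size at most $\ln n$. A jump at $s>0$ contributes to the first term exactly when $\rho-\tau<s\le\rho+\tau$, and similarly for the second term. Integrating jump by jump gives

$$\int_\tau^\infty G(\rho,\tau)\,d\rho\le3\tau\ln n,\tag{6}$$

$$\int_0^\infty G(\rho,\rho/\gamma)\,\frac{d\rho}{\rho}\le\Bigl(\ln\frac{\gamma+1}{\gamma-1}+\ln\frac{2\gamma+1}{2\gamma-1}\Bigr)\ln n\le\frac{3\ln n}{\gamma-1}.\tag{7}$$

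Moreover, every measurable $F\ge0$ satisfies

$$\mathbb E\sum_hF(\rho_h)=\frac1{\ln2}\int_0^\infty F(\rho)\,\frac{d\rho}\rho.\tag{8}$$

We take $Y_h=Y(\rho_h)$, where

$$Y(\rho)=\{j:\ d_{ij}\le\rho/\gamma\ \text{ and }\ G(\rho,d_{ij})\le\ln\gamma\}.$$

By (6) and Markov's inequality, the set of $\rho>0$ with $j\notin Y(\rho)$ has measure at most $\gamma d_{ij}+3d_{ij}\ln n/\ln\gamma=4\gamma d_{ij}$. The second claim now follows from (8).

For the first claim, fix $\theta$ and let $\tau=\max\{d_{ij}:j\in Y_h\}$. Suppose that $u=u_h(j)$ for some $j\in Y_h$. Then $d_{iu}\le\rho_h+\tau$. Also, $u$ precedes all other nodes within distance $\rho_h-\tau$ of $i$, because these nodes are within distance $\rho_h$ of $j$. So the expected number of values of $u_h$ on $Y_h$ is at most $b(\rho_h+\tau)/b(\rho_h-\tau)$.

The same argument applies to $u_{h+1}$, and the two orders are independent. As $G(\rho_h,\tau)\le\ln\gamma$, convexity of the exponential gives

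$$\mathbb E[N_h-1\mid\theta]\le e^{G(\rho_h,\tau)}-1\le\frac{\gamma-1}{\ln\gamma}\,G(\rho_h,\rho_h/\gamma).$$

By (7) and (8), the expected sum over $h$ is at most $3\gamma/\ln2\le5\gamma$. □

We can now compare $Rz$ with the quadratic routing cost of $x$.

**Theorem 1.** *Every feasible solution of the cut relaxation satisfies*

$$\sum_{i,m}t_{im}\sum_{j,l}R_{jl}x_{ij}x_{ml}\le Rz+72\gamma\sum_ia_ic_i.\tag{9}$$

*Consequently, $v_{hub}\le(1+72\alpha\gamma)\,v_{cut}$ for every $\alpha$-discounted instance.*

*Proof.* We first decompose $R$ exactly into rectangles $S\times T$. Define

$$\phi_h(j,l)=\bigl(R_{u_h(j),\,l}-3\rho_h\bigr)^+,\qquad\psi_h=\phi_h-\phi_{h+1}.$$

The nodes $u_h(j)$ and $u_{h+1}(j)$ are at distance at most $3\rho_h$. Hence (4) implies

$$0\le\psi_h(j,l)\le6\rho_h,\qquad|\psi_h(j,l)-\psi_h(j,m)|\le2d_{lm}.\tag{10}$$

The value $\phi_h(j,l)$ tends to $R_{jl}$ as $h\to-\infty$ and is zero for large $h$. So $\sum_h\psi_h(j,l)=R_{jl}$. In particular, $\psi_h(l,l)=0$.

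For a cell $S\in\mathcal P_h$, the function $\psi_h(j,\cdot)$ is the same for all $j\in S$. Denote it by $\psi_{hS}$, and put $T_{hS}(s)=\{l:\psi_{hS}(l)>s\}$ for $s>0$. Since $\psi_{hS}$ vanishes on $S$, this set is disjoint from $S$. Therefore

$$Rz=\sum_h\sum_{S\in\mathcal P_h}\int_0^{6\rho_h}z\bigl(S,T_{hS}(s)\bigr)\,ds.\tag{11}$$

Next, consider a commodity $(i,m)$ and write $\mu=x_i$, $\nu=x_m$. For $y,y'\in[0,1]$ we have

$$(y+y'-1)^+=yy'-\min\{yy',(1-y)(1-y')\}.$$

So when (3) is substituted in (11), the coefficient of $t_{im}$ is $\sum_{j,l}R_{jl}\mu_j\nu_l-\sum_h\sum_S\ell_{hS}$, where

$$\ell_{hS}=\int_0^{6\rho_h}\min\bigl\{\mu(S)\,\nu(T_{hS}(s)),\ (1-\mu(S))(1-\nu(T_{hS}(s)))\bigr\}\,ds.$$

We bound this loss in two ways:

$$\ell_{hS}\le6\rho_h\min\{\mu(S),1-\mu(S)\},\qquad\ell_{hS}\le2c_m.\tag{12}$$

The first bound is immediate. For the second, the integrand is at most the $\nu$-mass of the nodes that $T_{hS}(s)$ separates from $m$. The integral of this mass is $\sum_l\nu_l|\psi_{hS}(l)-\psi_{hS}(m)|$, which is at most $2c_m$ by (10).

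Now take the sets $Y_h$ given by Proposition 3 for node $i$. By (12), the cells that miss $Y_h$ lose at most $6\rho_h(1-\mu(Y_h))$ in total. For the remaining cells, there are two cases.

Case 1: $N_h=1$. The only such cell contains $Y_h$, so it loses at most $6\rho_h(1-\mu(Y_h))$.

Case 2: $N_h\ge2$. These cells lose at most $2c_mN_h\le4c_m(N_h-1)$.

In both cases,

$$\sum_{S\in\mathcal P_h}\ell_{hS}\le12\rho_h(1-\mu(Y_h))+4c_m(N_h-1).$$

By Proposition 3, the expected sum over $h$ is at most $72\gamma c_i+20\gamma c_m$. Multiplying by $t_{im}$ and summing over the commodities proves (9).

Finally, the matrix $(x_{ij}x_{ml})_{j,l}$ is a coupling of $x_i$ and $x_m$. Proposition 1, (9) and (5) give $v_{hub}\le(1+72\alpha\gamma)\,Cx+Rz$. □

For comparison, consider the single *distance inequality*

$$Rz\ge\sum_{i,m}t_{im}R_{im}-\sum_ia_i\sum_jd_{ij}x_{ij}.\tag{13}$$

Lower bounds based on the triangle inequality are classical in hub location (see O'Kelly et al. [16]), and the next statement is an elementary observation of this kind.

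**Proposition 4.** *Inequality (13) is valid for the four-index relaxation. In an $\alpha$-discounted instance, adding it to the cut relaxation gives a value of at least $v_{hub}/(1+2\alpha)$.*

*Proof.* By (4), the cost of any coupling of $x_i$ and $x_m$ differs from $R_{im}$ by at most $c_i+c_m$. This proves validity. It also shows that (13) implies $\sum_{i,m} t_{im}W(x_i,x_m)\le Rz+2\sum_ia_ic_i$. Now apply Proposition 1 and (5). □

### 4.2. A Matching Lower Bound

Let $1/\log_2n\le\alpha\le1$ and define

$$r=\lfloor\log_2n\rfloor-1,\qquad p=2^r,\qquad\Delta=r^4,\qquad\eta=r^{-2},\qquad L=2\Bigl\lfloor\frac{r}{8\log_2r}\Bigr\rfloor .$$

Then $L\sim\gamma/4$. We take $n$ large enough that $8<L\le r/16$. Note that $\alpha\ge1/(2r)$.

The metric comes from a random Cayley graph, as in Alon and Roichman [1]. Khot and Naor [10] use related quotients of the cube to prove nonembeddability results. Choose $g_1,\dots,g_\Delta\in\mathbb F_2^r$ such that

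$$\Bigl|\frac1\Delta\sum_{k=1}^\Delta(-1)^{\langle y,g_k\rangle}\Bigr|\le\lambda:=2r^{-3/2}\qquad\forall y\in\mathbb F_2^r\setminus\{0\}.\tag{14}$$

Such a choice exists. By Hoeffding's inequality, independent uniform vectors fail (14) with probability at most $2^r\cdot2e^{-2r}<1$.

Take $p$ *users* and $p$ *sites*, each set indexed by $\mathbb F_2^r$. For a user $i$ and a site $j$, let $P_{ij}=|\{k:g_k=i+j\}|/\Delta$, and join $i$ and $j$ by an edge if $P_{ij}>0$. The matrix $P$ is symmetric and doubly stochastic. The characters of $\mathbb F_2^r$ are its eigenvectors, so (14) gives

$$\|Pf\|_2\le\lambda\|f\|_2\qquad\text{whenever }\textstyle\sum_jf_j=0.\tag{15}$$

In particular, the bipartite graph is connected. Attach the other $n-2p$ nodes as leaves to one site, and let $\delta$ be the graph distance.

Every user at distance less than $L$ from user $0$ is a sum of $L-2$ of the vectors $g_k$, with repetitions allowed. There are at most $\Delta^{L-2}<p$ such users. Hence some user $g_0$ is at distance exactly $L$ from user $0$. For a user or site $j$, let its *partner* $j'$ be the node $j+g_0$ of the same kind. Then $j''=j$, $\delta_{jj'}=L$ and $P_{i'j'}=P_{ij}$.

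The instance $\mathcal I(n,\alpha)$ is the standard instance of UHL with metric $\delta$ in which every user sends one unit to its partner. There is no other traffic. Installing a hub costs $2$ at a user and $0$ elsewhere.

We define a fractional solution $(x^*,z^*)$. Every node that is not a user is a hub. For a user $i$ and distinct sites $j$ and $l$, set

$$x^*_i=(1-\eta)P_i+\eta P_{i'},\qquad z^*_{jl}=2\sum_{i}P_{ij}P_{il}+\frac1r\,\mathbf 1[l=j'],$$

where $P_i$ is row $i$ of $P$. All other entries of $z^*$ are zero. Almost all of $z^*$ lies on arcs of length 2, although every commodity has length $L$. The small fraction $\eta$ of each user that is assigned near its partner makes this possible.

**Proposition 5.** *The pair $(x^*,z^*)$ satisfies all cut inequalities.*

*Proof.* Users are assigned only to sites, so we may assume that $S$ and $T$ consist of sites. For a user $i$, put $\varphi_i=x^*_i(S)+x^*_{i'}(T)-1$. Then $\varphi_i=\sum_jP_{ij}\kappa_j$, where

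$$\kappa_j=(1-\eta)\bigl(\mathbf 1_S(j)+\mathbf 1_T(j')\bigr)+\eta\bigl(\mathbf 1_S(j')+\mathbf 1_T(j)\bigr)-1.$$

Consider the disjoint sets

$$U=\{j\in S:j'\in T\},\quad U'=\{j\in T:j'\in S\},\quad Q=\{j:\{j,j'\}\subseteq S\text{ or }\{j,j'\}\subseteq T\}.$$

The coefficient $\kappa_j$ equals $1-2\eta$ on $U$, $-(1-2\eta)$ on $U'$ and $0$ on $Q$. For any other site, at most one of $j$ and $j'$ is in $S\cup T$, so $\kappa_j\le-\eta$.

Let $y_i=P_i(U)-P_i(U')$ and $q_i=P_i(Q)+2P_i(U')$. The sites outside $U\cup U'\cup Q$ have $P_i$-mass $1-q_i-y_i\ge0$. Thus

$$\varphi_i\le(1-2\eta)y_i-\eta(1-q_i-y_i).$$

If $y_i\le0$, then $\varphi_i\le0$. If $y_i>0$, then $q_i\le1$ and

$$\varphi_i\le y_i-\eta(1-q_i)=q_iy_i+(1-q_i)(y_i-\eta).$$

Since $y-\eta\le y^2/(4\eta)$ for all $y$, both cases give

$$\varphi_i^+\le q_iP_i(U)+\frac{(y_i^+)^2}{4\eta}.\tag{16}$$

To bound the first term, observe that $P_i(U)\le P_i(S)$ and $P_i(U)\le P_{i'}(T)$. Moreover,

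$$q_i\le\sum_jP_{ij}\bigl(\mathbf 1_T(j)+\mathbf 1_S(j')\bigr)=P_i(T)+P_{i'}(S).$$

Hence $q_iP_i(U)\le P_i(S)P_i(T)+P_{i'}(S)P_{i'}(T)$.

To bound the second term, note that $y=P(\mathbf 1_U-\mathbf 1_{U'})$, that $|U|=|U'|$ and that $y_{i'}=-y_i$. By (15), $\sum_i(y_i^+)^2=\frac12\|y\|_2^2\le\lambda^2|U|$.

As $\lambda^2/(4\eta)=1/r$, summing (16) yields

$$\sum_i\varphi_i^+\le2\sum_iP_i(S)P_i(T)+\frac{|U|}r=z^*(S,T).\qquad\square$$

**Theorem 2.** *Let $n$ be sufficiently large and $1/\log_2n\le\alpha\le1$. The optimal value of $\mathcal I(n,\alpha)$ is $p(2+\alpha(L-2))$. It equals $v_{hub}$, and it equals the minimum of $Cx+Rz$ subject to (1), (13) and $z\ge0$. However, $v_{cut}\le p(2+6\alpha)$. Hence*

$$\frac{v_{hub}}{v_{cut}}\ge1+\frac{\alpha(L-8)}8=1+\Omega\Bigl(\frac{\alpha\log n}{\log\log n}\Bigr).$$

*Proof.* Install hubs at all nodes other than the users. For each pair of partner users, choose a shortest path between them and assign each of the two to its neighbour on this path. Since $a_i=2$ for every user, the cost is $p(2+\alpha(L-2))$.

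Conversely, let $(x,z)$ satisfy (1) and (13). For a user $i$, put $e_i=\sum_j\delta_{ij}x_{ij}\ge1-x_{ii}$. Then

$$Cx+Rz\ge\sum_{i\text{ user}}\bigl(2x_{ii}+2(1-\alpha)e_i+\alpha L\bigr)\ge p\bigl(2(1-\alpha)+\alpha L\bigr).$$

Together with the validity of (13), this proves the first two assertions.

For $x^*$ we have $e_i\le1+\eta L$, and $2\eta L\le\alpha$. So $Cx^*\le p(2+\alpha)$. Also $Rz^*\le\alpha p(4+L/r)\le5\alpha p$. Proposition 5 now gives $v_{cut}\le p(2+6\alpha)$. □

### 4.3. The Size of Branch and Cut Trees

We consider trees in which each branching has the form $x_i(J)=0$ or $x_i(J)=1$, for some $i\in I$ and $J\subseteq I$. This covers both branching strategies of [13]. The linear program at a leaf contains the cut relaxation and the branching constraints. It may also contain any rectangular inequalities that are valid for the integer solutions of that leaf. The lower bound proved by the tree is the smallest value of these programs.

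**Theorem 3.** *Under the assumptions of Theorem 2, such a tree for $\mathcal I(n,\alpha)$ with at most $\exp(n/(4\log_2^8n))$ leaves proves a lower bound of at most $p(2+7\alpha)$.*

*Proof.* Since $n<4p$, the number of leaves is at most $\exp(p/r^8)$. Each leaf restricts every node $i$ to a set $J_i$ of permitted hubs. Assign the nodes independently according to the rows of $x^*$. The resulting assignment belongs to some leaf, so there is a leaf with

$$\prod_ix^*_i(J_i)\ge\exp(-p/r^8).$$

In particular, $x^*_i(J_i)>0$ for all $i$, so this leaf permits all hubs of $x^*$. Call a user *restricted* if $x^*_i(J_i)<1$. Every positive entry of $x^*$ is at least $\eta/\Delta=r^{-6}$. Therefore at most $p/r^2$ users are restricted.

For every pair of partners that contains a restricted user, assign each of its two users $i$ integrally to a site of $J_i$ in the support of $x^*_i$. Add the resulting traffic of the pair to $z^*$, and keep all other assignments. The added traffic covers the terms of the modified commodities in (3), and $z^*$ covers the other terms.

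The new solution satisfies the branching constraints, as does every integer assignment in its support. By Proposition 2, it satisfies all rectangular inequalities of the leaf.

Each modified pair adds at most $4(L+1)+2\alpha(L+2)\le8L$ to the cost. The total increase is at most $8Lp/r^2\le p/(2r)\le\alpha p$. □

## 5. Arbitrary assignment costs

In the lower bounds of this section, every user has a *list* of sites. Assigning it to a site of its list is free, and any other choice, including making it a hub, costs $\Lambda$. Every other node has no traffic and is a hub at no cost. Some commodities may be *heavy*, which means that their traffic is $\Lambda$.

Call $x$ *admissible* if it satisfies (1), respects the lists and has $W(x_i,x_m)=0$ for all heavy commodities. The function $W$ is continuous and the set defined by (1) is compact. So, as $\Lambda\to\infty$, the value $v_{hub}$ tends to the minimum of $\sum_{i,m} t_{im}W(x_i,x_m)$ over admissible $x$. Our solutions of the cut relaxation have costs that do not depend on $\Lambda$. It is therefore enough to bound this minimum and to take $\Lambda$ large.

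### 5.1. Symmetric Routing Costs

The upper bound below is the usual tree embedding argument (see Kleinberg and Tardos [11] and Charikar [4]). The lower bound adapts the expander example of [14]. We insert chains of users so that pairs $(S,T)$ which do not cover the sites have little effect.

**Theorem 4.** *The worst-case ratio for symmetric $R$ is $\Theta(\log n)$.*

*Proof.* By [6], there is a random edge-weighted tree containing $I$ whose path metric $D$ satisfies $D\ge R$ and $\mathbb ED_{jl}\le O(\log n)R_{jl}$. Nodes at distance zero are identified. Let edge $e$ have length $\ell_e$, and let $S_e$ be the set of nodes of $I$ on one side of it.

The optimal transportation cost between $x_i$ and $x_m$ for $D$ is $\sum_e\ell_e|x_i(S_e)-x_m(S_e)|$. Applying (3) to $(S_e,I\setminus S_e)$ and to the reverse pair gives $\sum_{i,m} t_{im}W(x_i,x_m)\le Dz$. Taking expectations and using Proposition 1 proves the upper bound.

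For the lower bound, let $p$ be the largest even integer with $p^3+p+1\le n$. Take a cubic graph on a set $V$ of $p$ sites in which at least $\kappa\min\{|S|,p-|S|\}$ edges leave every $S\subseteq V$. For large $p$, such graphs exist with an absolute constant $\kappa>0$ [2]. Let $R$ be the graph distance between sites, and let $R_{jl}=p$ on all other arcs.

The users are the pairs $(a,s)$ with $a\in V$ and $0\le s\le p^2$, where all pairs $(a,p^2)$ are identified with a single user $o$. User $(a,0)$ has list $\{a\}$, and the other users have list $V$. For $s<p^2$, user $(a,s)$ sends one unit to $(a,s+1)$.

For every site $a$ we have $W(\mu,\nu)\ge\sum_jR_{aj}(\nu_j-\mu_j)$. Summing along the chains shows that an admissible $x$ costs at least $\sum_{j\in V}x_{oj}\sum_{a\in V}R_{aj}$. This is $\Omega(p\log p)$, because the graph is cubic.

Now assign a fraction $1-s/p^2$ of user $(a,s)$ to $a$, and spread the rest uniformly over $V$. Each commodity of chain $a$ has a coupling that moves $p^{-3}$ from $a$ to every other site and moves nothing else. So traffic $p^{-2}$ on every arc between sites covers the terms of (3) with $s<p$.

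For $s\ge p$ and disjoint $S,T\subseteq V$, the term of the commodity leaving $(a,s)$ is the positive part of

$$x_{(a,s)}(S\cup T)-1+p^{-2}\bigl(|T|/p-\mathbf 1_T(a)\bigr).$$

Every site has mass at least $p^{-2}$ in $x_{(a,s)}$, so the term vanishes unless $S\cup T=V$. In that case the terms sum to at most $|S||T|/p\le\min\{|S|,|T|\}$. They are covered by additional traffic $1/\kappa$ in both directions on every edge. Thus $v_{cut}\le p+3p/\kappa$, and the ratio is $\Omega(\log n)$. □

### 5.2. Asymmetric Routing Costs

**Theorem 5.** *Every instance satisfies $v_{hub}\le n(n-1)\,v_{cut}$. There are instances with routing costs in $\{0,1\}$ and ratio $\Omega(n^2)$. These instances satisfy $a_iR_{ij}=0$ for all $i,j\in I$.*

The last property shows that a discount condition in one direction only, $a_iR_{ij}\le\alpha C_{ij}$, does not suffice in Theorem 1.

*Proof.* Let $(x,z)$ be feasible for the cut relaxation, and let $t_{im}>0$. Consider the transportation problem with supplies $t_{im}x_i$, demands $t_{im}x_m$, capacities $z_{jl}$ for $j\ne l$ and no capacities on the diagonal. Its cut conditions follow from (3), so it is feasible by the max-flow min-cut theorem. Hence $t_{im}W(x_i,x_m)\le Rz$, and Proposition 1 gives the upper bound.

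For the lower bound, let $p=2^r\ge8$ be the largest power of two with $28p\le n$. Put $N=25p/8$ and call the elements of $\mathbb Z_N$ *slots*. Group $3p$ slots into $p$ *blocks* of three, indexed by $y\in\mathbb F_2^r$. The other $p/8$ slots are *spare*. Each slot $s$ has eight sites $u_s^0,u_s^1,v_s^0,v_s^1,w_s^1,\dots,w_s^4$. The superscript of a $u$-site or $v$-site is its *type*.

The following arcs have cost 0, and all other arcs have cost 1:

- $(u_s^a,v_{s'}^b)$, if $s$ or $s'$ is spare, or if $s$ and $s'$ are in the same block and $ab=0$;
- $(w_s^1,w_s^3)$, $(w_s^1,w_s^4)$, $(w_s^2,w_s^3)$ and $(w_s^2,w_{s+1}^4)$;
- $(u_s^a,w_s^3)$ and $(w_s^1,v_s^b)$;
- all arcs leaving a user.

A zero cost arc that leaves a site is never followed by another zero cost arc. So the triangle inequality holds.

For $i\in\mathbb F_2^r\setminus\{0\}$, let $\chi_i(s)=1$ if $s$ is one of the first two slots of a block $y$ with $\langle i,y\rangle=1$, and let $\chi_i(s)=0$ otherwise. There is a user $o_i$ with list $\{u_s^{\chi_i(s)}:s\in\mathbb Z_N\}$ and a user $m_i$ with list $\{v_s^{\chi_i(s)}:s\in\mathbb Z_N\}$. Every $o_i$ sends one unit to every $m_k$.

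There are also four users $f_1,\dots,f_4$, where $f_q$ has list $\{w_s^q:s\in\mathbb Z_N\}$. The heavy commodities are $(f_1,f_3)$, $(f_1,f_4)$, $(f_2,f_3)$, $(f_2,f_4)$ and all pairs $(o_i,f_3)$ and $(f_1,m_i)$.

In an admissible assignment, the heavy commodities force all users to have the same distribution on the slots. They also force it to be invariant under $s\mapsto s+1$. So every user is assigned uniformly to its list, and this assignment is indeed admissible. Denote the rows of $o_i$ and $m_k$ by $\mu_i$ and $\nu_k$.

For given $i$ and $k$, there are $B\ge p/4$ blocks $y$ with $\langle i,y\rangle=\langle k,y\rangle=1$. In these blocks, the list of $o_i$ has $2B$ sites of type 1. Their zero cost arcs reach only $B+p/8$ sites in the list of $m_k$. Hence $W(\mu_i,\nu_k)\ge(B-p/8)/N\ge1/25$, and $v_{hub}=\Omega(n^2)$ for large $\Lambda$.

For the cut relaxation we use the same assignment. On each zero cost arc between sites, let $z$ equal the total traffic of the instance. On every other arc from a $u$-site to a $v$-site, let $z=64^2/N^2$. All remaining entries are zero. Then $Rz\le4\cdot64^2$, and it remains to verify (3) for sets of sites.

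The inequality is clear if $S\times T$ contains a zero cost arc. Otherwise the heavy commodities contribute nothing, since they have couplings of cost zero. We may then assume that $S$ is a nonempty set of $u$-sites and $T$ is a nonempty set of $v$-sites. Neither set contains a site of a spare slot.

Let $\bar\mu$ give mass $1/(2N)$ to each of $u_s^0$ and $u_s^1$ when $s$ is one of the first two slots of a block, and mass $1/N$ to $u_s^0$ for every other $s$. Define $\bar\nu$ in the same way on the $v$-sites. We claim that

$$\mu_i(S)+\bar\nu(T)\le\frac{24}{25},\qquad\bar\mu(S)+\nu_k(T)\le\frac{24}{25}.\tag{17}$$

A block met by only one of $S$ and $T$ contributes at most $3/N$ to either sum. In a block met by both, all sites of $S$ and $T$ have type 1, so the contribution is at most $2/N+1/N$. As $3p/N=24/25$, the claim follows.

By (17), commodity $(o_i,m_k)$ contributes to (3) only if both $\mu_i(S)-\bar\mu(S)$ and $\nu_k(T)-\bar\nu(T)$ exceed $1/25$. Now

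$$\mu_i(S)-\bar\mu(S)=\frac1N\sum_y(-1)^{\langle i,y\rangle}F(y),$$

where $F(y)\in[-1,1]$ is the average of $\mathbf 1_S(u_s^0)-\mathbf 1_S(u_s^1)$ over the first two slots of block $y$. Parseval's identity gives

$$\sum_i\bigl(\mu_i(S)-\bar\mu(S)\bigr)^2\le\frac{p^2}{N^2}=\frac{64}{25^2}.$$

So at most 64 origins qualify, and likewise at most 64 destinations. Each of the at most $64^2$ contributing commodities adds at most $\mu_i(S)\nu_k(T)\le|S||T|/N^2$. Their sum is at most $z(S,T)$. Hence $v_{cut}=O(1)$. □

Our constants are not optimized, and the lower bound instances are far larger than the usual test problems. What the results identify is a limit of the family of cuts. On the instances $\mathcal I(n,\alpha)$, neither exact separation nor any valid strengthening of the right-hand sides of (3) removes the gap. One has to combine arcs in a way that is not rectangular, and the single inequality (13) already does so.
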